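# The Metric of a Noisy Variational Circuit Collapses at the Hashing Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum natural gradient relies on the Fisher metric of a circuit, and noise eventually destroys that metric. We determine when this happens for circuits with random two-qubit gates on any connected bounded-degree architecture whose edges recur regularly. Suppose that weak Pauli noise has entropy $h$ per qubit and layer, and put $L_*=(\ln 2)/h$. Below depth $(1-\delta)L_*$, the metric keeps almost all of its trace, and on lattices it agrees with the noiseless metric in normalized trace norm. Above depth $(1+\delta)L_*$, its average eigenvalue is stretched-exponentially small. The threshold is independent of the geometry and of the number of qubits. At error rate $p$, it precedes the scale $1/p$ of contraction and purity bounds by a factor of order $\ln(1/p)$. The proof establishes a cutoff for noisy random circuits: the von Neumann entropy grows at the full entropy rate of the noise until it saturates. We also obtain the limiting coherent information of noisy random encoders. This proves an error-correction transition previously observed numerically and corrects its proposed scaling.

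## 1 Introduction

Quantum natural gradient (QNG) preconditions the gradient of a variational objective by the metric that the circuit pulls back from state space (Stokes et al., 2020). For a noisy circuit, this is the Bures, or quantum Fisher, metric (Koczor & Benjamin, 2022). Hilbert–Schmidt overlaps and local reduced states serve as measurable substitutes for it (Koczor & Benjamin, 2022; Naved et al., 2026).

Anonymous (2027) asks why and when the metric becomes ill-conditioned. Working with the Hilbert–Schmidt metric, that paper argues that depolarizing noise with contraction factor $\kappa$ shrinks the metric by $\kappa^{2L}$ at depth $L$, while leaving its connection bounded. García-Martín et al. (2024) prove exponential upper bounds for the Fisher metric itself. Both rest on worst-case contraction toward the maximally mixed state (Aharonov et al., 1996; Wang et al., 2021). At error rate $p$, such bounds begin to act at depth of order $1/p$. They give no lower bound on the metric.

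Work on random circuits has pointed to the same scale. Nelson et al. (2025) report a numerical error-correction transition at depth $\Theta(1/p)$ and ask for a proof. Sauliere et al. (2026) study noisy one-dimensional encoders through second Rényi entropies. Rigorous coding theorems are available when the random encoder is itself noiseless (Brown & Fawzi, 2013; Liu et al., 2025; Kroll & Helsen, 2026). Wysocki et al. (2026) show that scrambling protects Fisher information against a subsequent loss of particles. We know of no earlier proof of a sharp threshold for the Fisher metric or the von Neumann entropy of a local circuit with noise after every layer.

**Contributions.** We prove three results.

First, we prove an entropy cutoff (Theorem 1). The entropy of an $n$-qubit output is $n\min(\ln2,Lh)$ up to an arbitrarily small error per qubit. The remaining deficit becomes stretched-exponentially small immediately after saturation.

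Second, we locate the collapse of the metric (Theorem 2). The metric is essentially intact before $L_*$ and essentially zero after it. The whole transition takes place while $\kappa^L=1-o(1)$.

Third, we compute the coherent information of noisy random encoders (Theorem 3). It changes sign at $L_*$, which has order $1/(p\ln(1/p))$.

## 2 Geometric Setup for Noisy Variational Circuits

### 2.1 The Ansatz and the Noise

**Definition 1 (Random Stratified Ansatz).** Let $G$ be a connected graph on $n$ qubits. Each of $L$ layers partitions the qubits into *gates*, which are edges of $G$ or single qubits. Every edge of $G$ occurs in every $R$ consecutive layers, so $G$ has degree at most $R$. Starting from $|0^n\rangle$, layer $t$ applies:

1. an independent Haar-random unitary on each gate;
2. the commuting stratum $\exp(-\mathrm i\sum_i\theta_{t,i}Z_i)$;
3. independent noise on each qubit.

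There are $P=nL$ parameters, indexed by *locations* $j=(t,i)$. We denote the output by $\rho=\rho(\theta)$ and expectation over the gates by $\mathbb E$.

At each location, the noise applies a Poisson$(\lambda)$ number of independent errors drawn from a law $\nu$ on $\{X,Y,Z\}$, where $\nu(Z)>0$. The errors are not heralded. Uniform $\nu$ gives depolarizing noise with $\kappa=e^{-4\lambda/3}$, and $\nu(Z)=1$ gives dephasing.

Entropies are in nats. Let $h(\lambda)$ be the entropy of the net Pauli error at one location. It is continuous and nondecreasing, and $h(\lambda)\sim\lambda\ln(1/\lambda)$ as $\lambda\to0$. Define
$$L_*=\frac{\ln2}{h(\lambda)},\qquad \tau=\frac L{L_*}.$$
We call $L_*$ the *hashing depth*, since the errors up to that depth carry one bit per qubit.

Throughout, we fix $R$, $\nu$ and $\alpha>0$, and assume $n\ge L^\alpha$. There is no upper bound on $n$. Constants may depend on these fixed quantities and on accuracy parameters. They never depend on $n$, $\theta$ or the architecture, and $o(1)$ refers to $L\to\infty$. Uniformly for $\tau$ in a compact subset of $(0,\infty)$,
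$$\lambda L\ln L=(1+o(1))\,\tau\ln2. \tag{1}$$

### 2.2 The Pullback Metric

The metric $g$ is one quarter of the quantum Fisher information matrix:
$$v^\top gv=\frac14\sup_{O=O^\dagger}\big[2\operatorname{tr}(O\,\partial_v\rho)-\operatorname{tr}(\rho O^2)\big]. \tag{2}$$
For pure states this is the Fubini–Study metric. We write $g_0$ for the metric of the same circuit without noise. Formula (2) is convex in the family $\rho(\theta)$. In particular $g_{jj}\le1$, so $\operatorname{tr}g\le P$.

## 3 Entropy Cutoff in Noisy Random Circuits

The von Neumann entropy $S(\rho)$ cannot exceed the entropy of the errors or $n\ln2$. Random local circuits asymptotically attain the smaller of these bounds.

**Theorem 1 (Entropy Cutoff).** *For every $\delta>0$ there are $\omega>0$ and $L_0$ such that the following hold for all $L\ge L_0$, $\lambda>0$ and $\theta$.*

*(i) Linear growth:*
$$\min(1,\tau)-\delta\le\frac{\mathbb ES(\rho)}{n\ln2}\le\min(1,\tau).$$

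*(ii) Saturation: if $\tau\ge1+\delta$, then $n\ln2-\mathbb ES(\rho)\le ne^{-L^\omega}$.*

**Corollary 1 (Cutoff in Trace Distance).** *If $\tau\le1-\delta$, then $\frac12\|\rho-I/2^n\|_1=1-o(1)$. If $\tau\ge1+\delta$ and $L\ge L_0$, then $\mathbb E\|\rho-I/2^n\|_1\le\sqrt{2n}\,e^{-L^\omega/2}$.*

Thus the mixing depth lies between $(1-\delta)L_*$ and $(1+\delta)L_*$ whenever $L_*$ is at least a sufficiently large power of $\ln n$ and at most polynomial in $n$.

The purity of $\rho$ cannot detect this cutoff. The error-free branch alone gives $\operatorname{tr}\rho^2\ge e^{-2\lambda nL}$. At $\tau=2$, the second Rényi entropy is therefore only $O(n/\ln L)$, although the von Neumann entropy has saturated.

The proof (Appendices A–D) first conditions on the number of errors in each spacetime box. The conditioned purity is a sum over Pauli paths. We show that the dominant paths are close to local equilibrium almost everywhere that they are nontrivial. Each error in such a region costs a factor $L^{-1+o(1)}$, which accounts for the entropy of its position. This step adapts the entropy-production method of Guo et al. (1988) and Kipnis et al. (1989). All errors in the estimate are proportional to the volume occupied by the path, and this gives the small remainder in (ii).

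## 4 Collapse of the Metric

**Theorem 2 (Metric Cutoff).** *For every $\delta>0$ there are $\omega>0$ and $L_0$ such that the following hold for all $L\ge L_0$, $\lambda>0$ and $\theta$.*

*(i) Preservation: if $\tau\le1-\delta$, then*
$$\mathbb E\operatorname{tr}g\ge(1-\delta)P.$$
*If, in addition, every ball of radius $2L$ in $G$ has at most $e^{\sqrt L}$ qubits, then*
$$\mathbb E\|g-g_0\|_1\le\delta P.$$

*(ii) Collapse: if $\tau\ge1+\delta$, then $\mathbb E\operatorname{tr}g\le Pe^{-L^\omega}$.*

The condition on balls holds for large $L$ on lattices of fixed dimension. It holds on every graph when $L\ge(\ln n)^2$.

The proof is in Appendix E. It expresses $d\,\mathbb ES/d\lambda$ through the distinguishability of one additional error. An additional $Z$ error is a parameter shift, so this derivative controls the metric. The idea comes from area theorems in coding theory (Ashikhmin et al., 2004; Méasson et al., 2009), and is related to the quantum de Bruijn identity (König & Smith, 2014).

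For QNG with Tikhonov parameter $\epsilon$, the resolvent identity turns the two conclusions into
$$\mathbb E\|(g+\epsilon I)^{-1}-(g_0+\epsilon I)^{-1}\|_1\le\frac{\delta P}{\epsilon^2},
\qquad
\mathbb E\|\epsilon(g+\epsilon I)^{-1}-I\|_1\le\frac{Pe^{-L^\omega}}{\epsilon}.$$
The preconditioner thus changes at $L_*$ from the noiseless one to that of plain gradient descent. The same bounds hold for the stratum blocks used by Anonymous (2027), because passing to diagonal blocks contracts the trace norm.

The Hilbert–Schmidt substitute behaves differently. For depolarizing noise, Appendix D shows that
$$\mathbb E\operatorname{tr}\big[(\partial_j\rho)^2\big]\le2\Big(\frac{1+\kappa^{2L}}2\Big)^n. \tag{3}$$
At $\tau=1/2$ this is $e^{-\Omega(n/\ln L)}$, while almost every $g_{jj}$ is close to one.

## 5 The Error-Correction Transition

We now use the circuit as an encoder. Fix $0<r<1$. Suppose that the qubits split into connected blocks of size at most $R$, and that exactly a fraction $r$ of each block is logical. One may enlarge $R$ for this purpose. The logical qubits start maximally entangled with a noiseless reference, and the others start in $|0\rangle$. The coherent information is
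$$I_c=S(\rho_{\rm out})-S(\rho_{\rm out,ref}).$$

**Theorem 3 (Coherent Information).** *For every $\delta>0$, all sufficiently large $L$ and all $\lambda>0$,*
$$\left|\frac{\mathbb EI_c}{n\ln2}-\max\{-r,\min\{r,1-\tau\}\}\right|\le\delta.$$
*This theorem and Theorem 1 also hold for independent gates drawn from exact unitary 2-designs, including random Clifford gates.*

The logical information is asymptotically intact until $\tau=1-r$ and lost by $\tau=1+r$. The theorem covers the two-dimensional Clifford encoders of Nelson et al. (2025) under unheralded noise. Their final syndrome measurement can only decrease $I_c$.

Those authors prove that no constant-rate encoder survives beyond depth $O(1/p)$, and infer from simulations that random encoders attain this order. Theorem 3 shows that, as $p\to0$, random encoders on our architectures fall short by a factor of order $\ln(1/p)$. Even an idle circuit retains positive coherent information to depth $\Omega(1/p)$.

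## 6 Limitations and Conclusion

One depth governs the saturation of entropy, the sign of the coherent information and the collapse of the Fisher metric. It is determined by the entropy of the noise alone.

Our results are asymptotic, and the constants do not cover the depths of existing simulations. They hold at each fixed $\theta$, and hence at random initialization, but not for parameters chosen after seeing the gates. Theorem 2(i) controls the bulk of the spectrum. It does not bound the smallest eigenvalue or the unregularized natural gradient. Non-unital noise, architectures without recurring edges, and the width of the transition remain open.

# Appendix

## A Pauli Paths

Appendices A–D use only the 2-design property of the gates. Fixed rotations and fixed Pauli errors can be absorbed into the gates without affecting that property. We treat three inputs together:

- (a) the state $|0^n\rangle$, with $b=1$;
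- (b) the encoder input with its reference traced out, with $b=1-r$;
- (c) the encoder input including its reference, with $b=1+r$.

Let $d$ be the total dimension, and let $\mathcal D(\rho)=\ln d-S(\rho)$ be the entropy deficit. Initially $\mathcal D=bn\ln2$.

Each input is $d^{-1}$ times the sum of a group of signed Pauli strings. Restriction to the system qubits identifies this group with a product set $\Sigma$. Its factor is $\{I,Z\}$ on a qubit in state $|0\rangle$. On a logical qubit, the factor is $\{I\}$ in case (b) and $\{I,X,Y,Z\}$ in case (c).

A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_L)$ of Pauli strings with $\gamma_0\in\Sigma$, subject to one rule. On each gate of layer $t$, the strings $\gamma_{t-1}$ and $\gamma_t$ are both the identity or both nonidentity. In the second case the gate is *active*. The set $a_t$ of active gates is thus determined by either string. Put
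$$N(a_t)=\prod_{e\in a_t}(4^{|e|}-1),\qquad W(\gamma)=\prod_{t=1}^LN(a_t)^{-1}.$$
This is the usual Pauli Markov chain (Harrow & Low, 2009; Aharonov et al., 2023), started from counting measure on $\Sigma$.

For a one-qubit Pauli $Q$, let $\varphi(Q)$ be the average sign by which an error drawn from $\nu$ conjugates $Q$. Then $|\varphi|\le1$, $\varphi(I)=1$ and $\sum_Q\varphi(Q)=0$.

**Lemma 1.** *Partition the locations into sets $B$. Let $\rho_k$ be the output conditioned on exactly $k_B$ errors in each $B$. Then*
$$d\,\mathbb E\operatorname{tr}\rho_k^2=\sum_\gamma W(\gamma)\prod_Bx_B^{2k_B},
\qquad x_B=\frac1{|B|}\sum_{(t,i)\in B}\varphi(\gamma_t(i)).$$

*Proof.* Expand each gate in the Pauli basis. By Schur orthogonality, distinct entries of its transfer matrix are orthogonal random variables. An entry between nonidentity strings has second moment $(4^{|e|}-1)^{-1}$. Distinct paths therefore have orthogonal amplitudes, with second moments $W(\gamma)$.

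Given their number, the errors in $B$ have independent uniform locations. Averaging over them multiplies the amplitude by $x_B^{k_B}$. ∎

For a set $A$ of system qubits, define
$$f_t(A)=W\{\operatorname{supp}\gamma_t\subseteq A\}.$$
The same expansion identifies $f_t(A)$ with the dimension times the expected purity of the noiseless state on $A$ together with the reference, if there is one. We write $\partial A$ for the edge boundary of $A$. The recursion in the next proof is standard (Nahum et al., 2018), and (4) is closely related to Napp (2022).

**Lemma 2.** *For input (a), $f_t(A)\le2^{|A|}$. After $t\ge1$ noiseless layers, every Pauli string $Q\ne I$ satisfies*
$$\mathbb E\langle Q\rangle^2\le\beta(t):=(4/5)^{\lfloor t/R\rfloor}+2^{-n}. \tag{4}$$
*For inputs (b) and (c) and any $\varepsilon>0$, we have $f_t(A)\le2^{\varepsilon n+b|A|}$ once $t$ exceeds a constant depending only on $\varepsilon,R,r$.*

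*Proof.* Apply the gates one at a time. A gate $e$ changes $f(A)$ only if it has one qubit in $A$ and one outside. In that case,
$$f_{\rm new}(A)=\tfrac45f(A\setminus e)+\tfrac15f(A\cup e). \tag{5}$$
For the normalized function $2^{-b|A|}f(A)$, the two coefficients sum to $k_b=(4\cdot2^{-b}+2^b)/5<1$.

Unroll (5) through $R$ layers. On every branch, each edge of $\partial A$ meets a gate at which the recursion splits. Indeed, either an endpoint of that edge changes membership, or the edge itself causes a split. A gate meets at most $2R$ edges. Hence every solution of (5), even a signed one, satisfies
$$2^{-b|A|}|f_t(A)|\le k_b^{\lceil|\partial A|/(2R)\rceil}M_{t-R},
\qquad M_t:=\max_A2^{-b|A|}|f_t(A)|. \tag{6}$$

For input (a), the first bound holds because purity is at most one. The function $f_*(A)=1+(4^{|A|}-1)/(2^n+1)$ is stationary under (5). It agrees with $f_t$ on the empty and full sets. Applying (6) to $f_t-f_*$, with $k_1=4/5$, gives
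$$|f_t(A)-f_*(A)|\le2^{|A|}(4/5)^{\lfloor t/R\rfloor}.$$
Since $\mathbb E\langle Q\rangle^2$ depends only on the support of $Q$, inclusion–exclusion gives (4).

For the other inputs, note that $f$ is increasing and $f(A\cup\{i\})\le4f(A)$. The second fact follows from $\rho_{Ai}\preceq2\rho_A\otimes I$. Each boundary gate therefore increases $f(A)$ by at most a factor of two. Every block cut by $A$ contains a boundary edge, so $f_0(A)\le2^{b|A|+R|\partial A|}$. Thus
$$f_t(A)\le2^{b|A|+(t+R)|\partial A|}.$$
Use this bound when $|\partial A|\le\varepsilon n/(t+R)$, and use (6) otherwise:
$$M_t\le\max\big\{2^{\varepsilon n},\ k_b^{\varepsilon n/(2R(t+R))}M_{t-R}\big\}.$$
Since $M_t\le M_0\le4^n$ and the harmonic series diverges, the claim follows. ∎

## B Local Equilibrium

A connected graph of degree at most $R$ with at least $m$ vertices splits into connected sets of sizes in $[m,Rm]$. To see this, root a spanning tree and repeatedly remove a minimal rooted subtree with at least $m$ vertices. Attach any final remainder to the last subtree removed.

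Fix such a partition of $G$ into *cells*. Let $\mathcal F$ consist of the cells and the unions of two adjacent cells.

For any probability law on paths, with expectation $\mathbf E$ and Shannon entropy $H$, define
$$\mathcal E_t^-=\mathbf E\ln N(a_t)-H(\gamma_{t-1}\mid a_t),\qquad
\mathcal E_t^+=\mathbf E\ln N(a_t)-H(\gamma_t\mid a_t).$$
Both are nonnegative. For $\Lambda\in\mathcal F$, let $q_t$ be the law of $\gamma_t|_\Lambda$. Let $\xi_t(\Lambda)$ be the $\ell^2$ distance from $\sqrt{q_t}$ to the space of functions that are constant on nonidentity strings.

**Lemma 3.** *For $t+R\le L$,*
$$\sum_{\Lambda\in\mathcal F}\xi_t(\Lambda)^2\le Cm^7\sum_{u=t+1}^{t+R}(\mathcal E_u^-+\mathcal E_u^+). \tag{7}$$
*Moreover, let $V$ be a function on the nonidentity strings of $\Lambda$, with $|V|\le1$ and uniform mean $\bar V$. Put $\xi=\xi_t(\Lambda)$. Then*
$$\Big|\sum_{Q\ne I}V(Q)q_t(Q)\Big|\le|\bar V|+3\xi\sqrt{1-q_t(I)}. \tag{8}$$
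*If $V$ is an indicator, then also*
$$\sum_{Q\ne I}V(Q)q_t(Q)\le2\bar V+2\xi^2. \tag{9}$$

*Proof.* Let $\Lambda'$ be the union of the gates of layer $u$ that meet $\Lambda$. Define a law $\pi_u$ on $\Lambda'$ by drawing $a_u$ and then filling its active gates independently with uniform nonidentity strings. Set
$$d_u(\Lambda)=\mathrm{KL}\big(\mathrm{law}(\gamma_{u-1}|_{\Lambda'})\,\|\,\pi_u\big)+\mathrm{KL}\big(\mathrm{law}(\gamma_u|_{\Lambda'})\,\|\,\pi_u\big).$$
By joint convexity, each divergence is at most its average conditioned on $a_u$. Given $a_u$, the uniform filling is a product measure over gates, and each gate meets at most $Cm$ members of $\mathcal F$.

Shearer's inequality states that if each coordinate lies in at most $k$ sets, then the marginal divergences from a product measure sum to at most $k$ times the full divergence. Therefore
$$\sum_\Lambda d_u(\Lambda)\le Cm(\mathcal E_u^-+\mathcal E_u^+). \tag{10}$$

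We have $\|\sqrt q-\sqrt\pi\|_2^2\le\mathrm{KL}(q\|\pi)$. Hence both $\sqrt{q_{u-1}}$ and $\sqrt{q_u}$ lie within $\sqrt{d_u(\Lambda)}$ of $\sqrt{\pi_u|_\Lambda}$. For every $u\in(t,t+R]$, it follows that
$$\big\|\sqrt{q_t}-\sqrt{\pi_u|_\Lambda}\big\|_2\le\zeta:=2\sum_{v=t+1}^{t+R}\sqrt{d_v(\Lambda)}.$$

Identify strings on $\Lambda$ with $\mathbb F_2^{2|\Lambda|}$. Every edge inside $\Lambda$ is a gate in one of these layers. The corresponding $\pi_u$ is invariant under all invertible linear maps on that edge. Each such map therefore moves $\sqrt{q_t}$ by at most $2\zeta$.

Gaussian elimination, routed by swaps inside $\Lambda$, writes any element of $\mathrm{GL}(2|\Lambda|,\mathbb F_2)$ as a product of $O(|\Lambda|^3)$ edge maps. This group is transitive on nonzero vectors. Averaging over it gives $\xi_t(\Lambda)\le Cm^3\zeta$, which proves (7) by (10).

Finally, on nonidentity strings write $\sqrt{q_t}=v+v'$, where $v$ is constant and $v'\perp v$. Then $\|v'\|_2=\xi$ and $\|v\|_2^2+\xi^2=1-q_t(I)$. Expanding the square gives (8), and $(v+v')^2\le2v^2+2v'^2$ gives (9). ∎

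## C The Main Entropy Estimate

**Proposition 1.** *Fix $0<\varepsilon<1/10$. There is $\omega>0$ such that the following holds for all large $L$, all $\tau\in[\varepsilon,3]$ and each of the three inputs. If $f_t(A)\le M2^{b|A|}$ for all $A$ and all $t\ge\varepsilon L$, then*
$$\mathbb E\mathcal D(\rho)\le\ln M+n\ln2\,(b-\tau+27\varepsilon)_++ne^{-L^\omega}.$$

*Proof.* Set
$$a=\frac{\min(\varepsilon,\alpha)}{50},\qquad m=\lceil L^a\rceil,\qquad T=\lceil L/m^{11}\rceil,\qquad\eta=L^{-(1-\varepsilon)/2}.$$
Split $G$ into connected *clusters* of sizes in $[m^{13},Rm^{13}]$. Split each cluster into cells of sizes in $[m,Rm]$. Split the layers into consecutive *windows* of length $T$.

A *box* is a cluster times a complete window. Its volume satisfies $m^2L\le|B|\le2Rm^2L$, and (1) gives $\lambda|B|\ge m$. The locations in a last incomplete window contribute a factor at most one in Lemma 1, which we discard.

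**Step 1: Conditioning on error counts.** Define
$$\mathcal Z=\sum_\gamma W(\gamma)\prod_B\max(|x_B|,\eta)^{2(1-\varepsilon)\lambda|B|}.$$
Suppose we replace the factor $x_B^{2k_B}$ in Lemma 1 by the corresponding factor here. If $k_B\ge(1-\varepsilon)\lambda|B|$, the factor can only increase. Otherwise we lose at most $\eta^{-2\lambda|B|}\le L^{\lambda|B|}$. This second case has probability at most $e^{-\varepsilon^2m/2}$, by the Poisson lower-tail bound.

Convexity of $\mathcal D$, the inequality $\mathcal D(\rho_k)\le\ln(d\operatorname{tr}\rho_k^2)$, Jensen's inequality and (1) now give
$$\mathbb E\mathcal D(\rho)\le\ln\mathcal Z+3ne^{-\varepsilon^2m/2}. \tag{11}$$

Normalize the summands of $\mathcal Z$ to a probability law on paths, with expectation $\mathbf E$. Then $\ln\mathcal Z=F-\mathcal G$, where
$$F=H(\gamma)-\sum_t\mathbf E\ln N(a_t),\qquad
\mathcal G=2(1-\varepsilon)\lambda\,\mathbf E\sum_B|B|\ln\frac1{\max(|x_B|,\eta)}.$$
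The identity path gives $\mathcal Z\ge1$, and $\mathcal G\ge0$. Hence $F\ge0$.

**Step 2: Bounding $F$ by occupied volume.** A cell is *vacant* at time $t$ if $\gamma_t$ is the identity on it, and *occupied* otherwise. Let $U_t$ be the total size of the occupied cells. For $t\ge\varepsilon L$, summing over their possible unions gives
$$\sum_\gamma W(\gamma)2^{-(b+\varepsilon)U_t}\le M\prod_{\text{cells }c}(1+2^{-\varepsilon|c|}).$$
The Gibbs variational inequality yields
$$F\le\ln M+(b+\varepsilon)\ln2\;\mathbf EU_t+n2^{-\varepsilon m}. \tag{12}$$
Likewise, summing $8^{-U_t}$ over all strings gives
$$H(\gamma_t)\le3\mathbf EU_t+n2^{-m}. \tag{13}$$

**Step 3: Choosing a time interval.** Let $I_m$ be the union of the windows contained in $[\varepsilon L,L]$. Choose a multiple $T'$ of $T$ in $[\varepsilon L/(2m),\varepsilon L/m]$. For $j=m-1,\dots,0$, obtain $I_j$ by deleting $T'$ layers from each end of $I_{j+1}$. Then $|I_0|\ge(1-4\varepsilon)L$. Put $\mu_j=\sum_{t\in I_j}\mathbf EU_t$.

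If $\mu_0\le nL2^{-\varepsilon m}$, averaging (12) over $I_0$ gives $\ln\mathcal Z\le\ln M+6n2^{-\varepsilon m}$. The proposition then follows from (11).

Otherwise, since $\mu_m\le nL$, some $j<m$ has $\mu_{j+1}\le2\mu_j$. Fix $\mathcal I=I_j$ and $\mu=\mu_j$. We have
$$nL2^{-\varepsilon m}\le\mu\le nL. \tag{14}$$
Averaging over the two components of $I_{j+1}\setminus\mathcal I$ gives times $t_0<\min\mathcal I$ and $t_1\ge\max\mathcal I+R$ with $\mathbf EU_{t_0},\mathbf EU_{t_1}\le Cm\mu/L$. By (13) and (14),
$$H(\gamma_{t_0})+H(\gamma_{t_1})\le Cm\mu/L. \tag{15}$$
From now on we consider only boxes within $\mathcal I$.

**Step 4: Bounding entropy production.** Let $Y_B$ be the sum of $\varphi(\gamma_t(i))$ over the locations of $B$ that lie in occupied cells. Thus
$$|B|\,x_B=(\text{vacant volume of }B)+Y_B. \tag{16}$$
Set $z_B=\operatorname{sign}Y_B$ if at least half of the volume of $B$ is occupied, and $z_B=0$ otherwise.

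There are at most $n$ boxes, and the expected number of nonzero entries of $z$ is at most $2\mu/(m^2L)$. The Gibbs inequality, with weight $e^{-m}$ for each nonzero entry, gives
$$H(z)\le\frac{2\mu}{mL}+2ne^{-m}\le C\mu/L. \tag{17}$$

We now compute $\mathcal E_t^\pm$ under the law conditioned on $z$, and average over $z$. Since either adjacent string determines $a_t$,
$$H(\gamma_t\mid z)-H(\gamma_{t-1}\mid z)=\mathcal E_t^--\mathcal E_t^+.$$
The chain rule gives $H(\gamma)\le H(z)+H(\gamma_0\mid z)+\sum_tH(\gamma_t\mid a_t,z)$. Consequently, for every $u$,
$$0\le F\le H(z)+H(\gamma_u\mid z)-\sum_{t\le u}\mathcal E_t^--\sum_{t>u}\mathcal E_t^+.$$
Take $u=t_0$ and $u=t_1$, and use (15) and (17):
$$\sum_{t_0<t\le t_1}(\mathcal E_t^-+\mathcal E_t^+)\le Cm\mu/L.$$
Apply Lemma 3 to each conditional law. With $\xi_t$ computed conditionally on $z$, we obtain
$$\mathbf E\sum_{t\in\mathcal I}\sum_{\Lambda\in\mathcal F}\xi_t(\Lambda)^2\le Cm^8\mu/L. \tag{18}$$

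**Step 5: Interfaces and fluctuations.** An *interface* is a triple $(t,c,c')$ in which the cells $c,c'$ are adjacent, $c$ is vacant at time $t$, and $c'$ is occupied. Let $J_B$ count the interfaces with $(t,c)$ in $B$.

Such configurations form a fraction at most $4^{-m}$ of the nonidentity strings on $c\cup c'$. By (9), (14) and (18),
$$\mathbf E\sum_BJ_B\le CnL4^{-m}+Cm^8\mu/L\le Cm^8\mu/L. \tag{19}$$

Next apply (8), conditionally on $z$, to $V=|c|^{-1}\sum_{i\in c}\varphi(\gamma_t(i))$. Its mean over nonidentity strings is $-(4^{|c|}-1)^{-1}$. Multiply by $|c|$, sum over $(t,c)$, and use Cauchy–Schwarz:
$$\mathbf E\sum_Bz_BY_B\le2nL4^{-m}+3\sqrt\mu\,\sqrt{Cm^9\mu/L}\le\frac{Cm^{9/2}\mu}{\sqrt L}. \tag{20}$$
Every term $z_BY_B$ is nonnegative.

**Step 6: Most occupied volume lies in boxes with $|x_B|\le\eta$.** View a box as an array whose rows are times and whose columns are cells. Each entry is vacant or occupied.

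A nonconstant row contains an interface, because the cluster is connected. A nonconstant column also contains one. Indeed, if a cell changes status across a layer, some active gate meets it. At the time when the cell is vacant, that gate has a nonidentity qubit in an adjacent cell.

Suppose that $J_B\le m^{11}$. The array has more than $m^{11}$ rows and more than $m^{11}$ columns, so it has a constant row and a constant column. All constant rows and columns then have the same status. The other status occurs only where a nonconstant row meets a nonconstant column, so its volume is at most $RmJ_B^2$. We call the box *nearly vacant* or *nearly full* accordingly.

We discard three classes of boxes.

1. Boxes with $J_B>m^{11}$. By (19), their expected volume is at most $2Rm^2L\cdot Cm^8\mu/(m^{11}L)=O(\mu/m)$.
2. Nearly vacant boxes. Their expected occupied volume is at most $Rm^{12}\,\mathbf E\sum_BJ_B=O(m^{20}\mu/L)$.
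3. Nearly full boxes with $|Y_B|>\eta|B|/2$. By (20), their expected volume is $O(m^{9/2}L^{-\varepsilon/2}\mu)$.

Each bound is $o(\mu)$. Every remaining box has vacant fraction at most $Rm^{21}/L\le\eta/2$, so (16) gives $|x_B|\le\eta$. The remaining boxes have expected total volume at least $(1-\varepsilon)\mu$. By (1),
$$\mathcal G\ge(1-\varepsilon)^3\lambda\mu\ln L\ge(1-\varepsilon)^4\,\tau\ln2\,\frac\mu L.$$

**Step 7: Conclusion.** Average (12) over $\mathcal I$ and subtract $\mathcal G$:
$$\ln\mathcal Z\le\ln M+\frac{\mu\ln2}L\left[\frac{b+\varepsilon}{1-4\varepsilon}-(1-\varepsilon)^4\tau\right]+n2^{-\varepsilon m}.$$
The bracket is at most $b-\tau+27\varepsilon$, and $\mu/L\le n$. Together with (11), this proves the proposition with $\omega=a/2$. ∎

## D Proofs of Theorems 1 and 3

The output is a mixture of unitary images of the input, and the mixing distribution has entropy $nLh$. Hence
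$$n\ln2\,(b-\tau)_+\le\mathcal D(\rho)\le bn\ln2. \tag{21}$$
For $\tau<\varepsilon$, these bounds differ by at most $\varepsilon n$. For $\varepsilon\le\tau\le3$, apply Proposition 1. Lemma 2 allows $M=1$ for input (a) and $M=2^{\varepsilon n}$ for the other inputs. For $\tau>3$, split the Poisson noise into a part with $\tau=3$ and an independent remainder. Condition on the remainder, absorb it into the gates, and use convexity.

Since $\varepsilon$ is arbitrary, we obtain, uniformly in $\lambda$,
$$\mathbb E\mathcal D(\rho)=n\ln2\,\big[(b-\tau)_++o(1)\big].$$
The case $b=1$ is Theorem 1(i). Taking $M=1$ and $27\varepsilon<\min(\delta,1)$ gives Theorem 1(ii). Finally,
$$\frac{\mathbb EI_c}{n\ln2}=-r+(1+r-\tau)_+-(1-r-\tau)_++o(1),$$
which is Theorem 3. ∎

**Proof of Corollary 1.** The upper bound follows from Pinsker's inequality.

Suppose that $\tau\le1-\delta$, and let $p_s$ be the probability of a pattern $s$ of net errors. The variable $-\ln p_s$ has mean $\tau n\ln2$. Its variance is $O(nL\lambda\ln^2(1/\lambda))=O(n\ln L)=o(n^2)$. Patterns with $p_s\ge2^{-(1-\delta/2)n}$ therefore have total probability $1-o(1)$. Their output states span a subspace of dimension at most $2^{(1-\delta/2)n}$. The projector onto it has weight $1-o(1)$ in $\rho$ and $o(1)$ in $I/2^n$. ∎

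**Proof of (3).** Write $|\gamma_t|$ for the size of the support, and put $x=\kappa^{2L}$. The path expansion and the arithmetic–geometric mean inequality give
$$2^n\,\mathbb E\operatorname{tr}\rho^2=\sum_\gamma W(\gamma)\prod_{t=1}^L\kappa^{2|\gamma_t|}\le\max_t\sum_\gamma W(\gamma)x^{|\gamma_t|}.$$
The last sum is the average of $f_t(A)$ when $A$ contains each qubit independently with probability $x$. By Lemma 2, it is at most $(1+x)^n$. By (22) below, $\partial_j\rho$ is a difference of two states that satisfy this bound. ∎

## E Proof of Theorem 2

The gates are now Haar distributed, so translating $\theta$ does not change the law of the family of states. Let $\rho^{j,\sigma}$ be the output with one additional error $\sigma$ at location $j$. Write $D$ for quantum relative entropy and $\Delta$ for half the trace norm of a difference.

As a function of a shift $u$ in $\theta_j$, the state $\rho_u$ is a linear combination of $1$, $\cos2u$ and $\sin2u$. In particular,
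$$\rho^{j,Z}=\rho_{\pi/2},\qquad\partial_j\rho=\rho_{\pi/4}-\rho_{-\pi/4}. \tag{22}$$

### E.1 The Area Identity

**Lemma 4.** *For $\lambda>0$,*
$$\mathcal A(\lambda):=\frac d{d\lambda}\mathbb ES(\rho)=\sum_j\sum_{\sigma:\,\nu(\sigma)>0}\nu(\sigma)\,\mathbb ED(\rho^{j,\sigma}\|\rho).$$
*Both $\mathcal A$ and $\mathbb Eg_{jj}$ are nonincreasing in $\lambda$. Moreover,*
$$\mathbb E\,\Delta(\rho^{j,Z},\rho)^2\le\mathbb Eg_{jj}\le4\,\mathbb ED(\rho^{j,Z}\|\rho). \tag{23}$$

*Proof.* The number of $\sigma$ errors at $j$ is odd with probability $q_\sigma=(1-e^{-2\lambda\nu(\sigma)})/2$. Conditioning on this parity gives
$$\rho^{j,\sigma}\preceq\rho/q_\sigma. \tag{24}$$
The support of $\rho$ is constant for $\lambda>0$, and $d\rho/d\lambda=\sum_{j,\sigma}\nu(\sigma)(\rho^{j,\sigma}-\rho)$. Hence
$$\frac{dS}{d\lambda}=\sum_{j,\sigma}\nu(\sigma)\big[D(\rho^{j,\sigma}\|\rho)+S(\rho^{j,\sigma})-S(\rho)\big].$$
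Bound (24) permits differentiation under the expectation. The two entropies have equal expectations by Haar invariance, which proves the identity.

To increase $\lambda$, add independent errors. Conditioned on these errors, the circuit has its original law, up to sign changes of parameters. Joint convexity of $D$ and convexity of (2) give the two monotonicity statements.

For the lower bound in (23), take $O$ proportional to $\operatorname{sign}(\partial_j\rho)$ in (2). This gives $g_{jj}\ge\Delta(\rho_{\pi/4},\rho_{-\pi/4})^2$. Now use translation invariance.

For the upper bound, fix $O$ and measure in its eigenbasis. Outcome $x$ has probability $a_x+b_x\cos2u+c_x\sin2u$, where $r_x:=\sqrt{b_x^2+c_x^2}\le a_x$. Optimizing the eigenvalues of $O$ bounds its contribution to (2) by
$$\sum_{x:\,a_x+b_x>0}\frac{c_x^2}{a_x+b_x}\le2\sum_{x:\,a_x>0}\frac{b_x^2+c_x^2}{a_x}.$$
The inequality is immediate for $b_x\ge0$. For $b_x<0$, it follows from $c_x^2=(r_x+|b_x|)(r_x-|b_x|)$ and $(r_x-|b_x|)/(a_x-|b_x|)\le r_x/a_x$.

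By data processing,
$$D(\rho_{\pi/2}\|\rho_0)\ge\sum_x\big(\sqrt{a_x+b_x}-\sqrt{a_x-b_x}\big)^2\ge\sum_x\frac{b_x^2}{a_x}.$$
Similarly, $D(\rho_{3\pi/4}\|\rho_{\pi/4})\ge\sum_xc_x^2/a_x$. The two divergences have the same expectation, which proves (23). ∎

### E.2 The Trace of the Metric

We may assume that $\delta<1/2$.

**Above the threshold.** Choose $\lambda_1<\lambda_2\le\lambda$ corresponding to $\tau=1+\delta/2$ and $\tau=1+\delta$. By (1), $\lambda_2-\lambda_1\ge1/(CL\ln L)$. Lemma 4 and Theorem 1(ii) give
$$\mathbb E\operatorname{tr}g\le\frac{4\mathcal A(\lambda_2)}{\nu(Z)}\le\frac4{\nu(Z)}\cdot\frac{n\ln2-\mathbb ES|_{\lambda_1}}{\lambda_2-\lambda_1}\le CP(\ln L)\,e^{-L^\omega}.$$
Decreasing $\omega$ proves (ii).

**Below the threshold.** By monotonicity, it suffices to bound the trace at $\tau=1-\delta$. The rate $(1+\delta)\lambda$ then corresponds to $1-\delta^2+o(1)<1$. Theorem 1(i), monotonicity of $\mathcal A$ and (1) give
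$$\mathcal A(\lambda)\ge\frac{\mathbb ES|_{(1+\delta)\lambda}-\mathbb ES|_\lambda}{\delta\lambda}\ge(1-o(1))P\ln L. \tag{25}$$

We use the formula of Frenkel (2023), in the form given by Hirche & Tomamichel (2024):
$$D(\rho'\|\rho)=\int_1^\infty\left[\frac{\operatorname{tr}(\rho'-y\rho)_+}y+\frac{\operatorname{tr}(\rho-y\rho')_+}{y^2}\right]dy.$$
Each numerator is at most $\Delta(\rho',\rho)$. For $\rho'=\rho^{j,\sigma}$, the first numerator vanishes when $y\ge1/q_\sigma$, by (24). Therefore
$$D(\rho^{j,\sigma}\|\rho)\le\big(1+\ln(1/q_\sigma)\big)\Delta(\rho^{j,\sigma},\rho)=(1+o(1))(\ln L)\,\Delta(\rho^{j,\sigma},\rho).$$
Combine this with (25). Since $\Delta\le1$ and $\nu(Z)>0$, we obtain
$$\frac1P\sum_j\mathbb E\,\Delta(\rho^{j,Z},\rho)=1-o(1).$$
Now (23) gives $\mathbb E\operatorname{tr}g=(1-o(1))P$.

### E.3 Comparison with the Noiseless Metric

Assume $\tau\le1-\delta$ and the condition on balls. Let $g^s$ be the metric of the pure family with error pattern $s$, so that $g^0=g_0$. Convexity gives $g\preceq\mathbb E_sg^s$, and $\operatorname{tr}g^s\le P$. Hence
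$$\mathbb E\|\mathbb E_sg^s-g\|_1\le P-\mathbb E\operatorname{tr}g=o(P).$$
It remains to show that $\mathbb E\|g^s-g^0\|_1=o(P)$, where $\mathbb E$ now includes $s$.

Let $\tilde Z_j$ be the generator at $j$, evolved back to the input through the circuit with errors $s$. Then
$$g^s_{jk}=\operatorname{Re}\langle\tilde Z_j\tilde Z_k\rangle-\langle\tilde Z_j\rangle\langle\tilde Z_k\rangle.$$
We compare this with $\Gamma^s_{jk}=2^{-n}\operatorname{tr}(\tilde Z_j\tilde Z_k)$. Both entries vanish when the two qubits are more than $2L$ apart.

Let $j=(t,i)$ and $k=(t',i')$, with $t\ge t'$. Evolve the generator at $j$ back to time $t'$, and expand it as $O=\sum_Qo_QQ$, where $\sum_Qo_Q^2=1$. The coefficient of $Z_{i'}$ is $\Gamma^s_{jk}$.

Given $s$, the state at time $t'$ is independent of $O$, and its law is invariant under Pauli conjugation. Expectations of distinct Pauli strings in that state are therefore orthogonal random variables. Applying (4) to the other terms of $\operatorname{Re}\langle OZ_{i'}\rangle$, and to $\langle\tilde Z_k\rangle$, gives
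$$\mathbb E(g^s_{jk}-\Gamma^s_{jk})^2\le4\beta(t'). \tag{26}$$
For $t>t'$, the coefficients $o_Q$ are also orthogonal. Applying (4) to the intervening layers gives
$$\sum_{k\text{ in layer }t'}\mathbb E(\Gamma^s_{jk})^2\le\sum_{Q\in\{I,Z\}^n}\mathbb Eo_Q^2=\mathbb E\langle0^n|O|0^n\rangle^2\le\beta(t-t'). \tag{27}$$

Set to zero the rows and columns belonging to the first $\lceil L^{2/3}\rceil$ layers. For a Gram matrix with diagonal at most one, removing $P'$ indices in this way changes the matrix by at most $2\sqrt{PP'}$ in trace norm. Here that is $o(P)$. On the remaining indices, (26) gives
$$\mathbb E\|g^s-\Gamma^s\|_F^2\le4PL\min(n,e^{\sqrt L})\,\beta(L^{2/3})=o(P).$$
The same bound holds for $s=0$.

Finally, fix an integer $\ell$. For $0\le t-t'\le\ell$, we have $\Gamma^s_{jk}=\Gamma^0_{jk}$ unless the backward light cone of $j$ of depth $\ell$ contains an error. That event has probability at most $2^{\ell+1}\lambda$. In any one layer, the squared entries of a row of $\Gamma^s$ sum to at most one. Using (27) for larger time differences,
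$$\frac1P\,\mathbb E\|\Gamma^s-\Gamma^0\|_F^2\le C\ell2^\ell\lambda+C\sum_{\ell<u\le L}\beta(u).$$
Let $L\to\infty$, so that $\lambda\to0$ and $L2^{-n}\to0$, and then let $\ell\to\infty$. The right side tends to zero. Since $\|\cdot\|_1\le\sqrt P\,\|\cdot\|_F$, we conclude that $\mathbb E\|g^s-g^0\|_1=o(P)$. This completes the proof of Theorem 2. ∎
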